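# Noiseless Bayesian Optimisation in Rounds: Exact Regret Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran-The et al. (2021) report simple regret $N^{-\Omega(\sqrt N)}$ after $N$ exact evaluations of a Matérn Gaussian process. Their algorithm is designed to escape a trade-off between the number of points evaluated per step and the number of steps. We determine this trade-off over all algorithms that use $R$ rounds of $m$ evaluations, for smoothness $\nu>2$ in dimension $D$. At fixed confidence, the optimal regret at an interior maximum is $m^{-(2/D+o(1))S_R}$, where $S_R=\sum_{t<R}(\nu-1)^t$. In expectation, the exponent grows only linearly in $R$. For even $\nu\ge4$ its slope is exactly $(\nu-1)(\nu+2)/2$, in every dimension. Under the smoothness assumption of Tran-The et al., regret $N^{-\sqrt N}$ takes $\frac12\log_{\nu-1}N+O(1)$ rounds at fixed confidence and $\Theta(\sqrt N)$ rounds in expectation.

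## 1 Introduction

We study the maximisation of a function $f$ on $\mathcal X=[0,1]^D$ from exact evaluations. With $f^*=\max_{\mathcal X}f$, the *simple regret* after evaluating $x_1,\dots,x_N$ is
$$r=f^*-\max_{i\le N}f(x_i).$$
As is usual in Bayesian optimisation (BO), $f$ is drawn from a Gaussian process (GP).

Optimistic methods such as SOO (Munos, 2011) repeatedly split a cell into $m$ children and evaluate them together. A larger $m$ refines the partition faster, but leaves only $N/m$ steps. Tran-The et al. (2021) call this the *strict negative correlation*. Their algorithm BOO avoids it by evaluating one point per split, with $m$ and the tree depth both of order $\sqrt N$. For a Matérn kernel with $\nu>4+D/2$, they state the regret as $\mathcal O(N^{-\sqrt N})$ at fixed confidence. Their Remark 1 shows that the exponent carries a factor depending on $D$ and on the sample.

This trade-off is not confined to trees. *How small can the regret be if an algorithm evaluates $m$ arbitrary points at a time, $R$ times in succession?* Our results are the following.

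- **Fixed confidence (Theorem 1).** The optimal regret at an interior maximum is $m^{-(2/D+o(1))S_R}$ as $m\to\infty$, uniformly in $R$.
- **Expectation (Theorem 2).** Every algorithm has expected regret at least $(2m)^{-CR}$. The order of this exponent is attained when $m\ge R^{D/(2\nu)+\epsilon}$. In particular, for $\nu>4+D/2$, the rate $N^{-\Theta(\sqrt N)}$ is optimal in expectation with $\sqrt N$ rounds.
- **The exact slope (Theorem 3).** For even $\nu\ge4$, $R\to\infty$ and $R=m^{o(1)}$, the optimal expected regret is
$$m^{-\left(\frac{(\nu-1)(\nu+2)}2+o(1)\right)R}.$$
The dimension drops out because the exponent is set by rare samples whose maximum lies on an almost level curve.

## 2 Related Works

For noiseless sequential BO, IMGPO has regret $e^{-\Omega(\sqrt N)}$ (Kawaguchi et al., 2015). The lattice method of de Freitas et al. (2012) and the model-free SequOOL (Bartlett et al., 2019) reach $e^{-\tilde\Omega(N)}$. The constants in these bounds depend on the shape of the peak, so the bounds do not give rates in expectation. Our Algorithm 1 uses elimination as de Freitas et al. do, but chooses its next resolution from the data.

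Grünewälder et al. (2010) give polynomial bounds on noiseless expected regret. Lower bounds for a fixed prior are known for Brownian motion (Calvin, 2007) and for noisy one-dimensional BO (Scarlett, 2018). Li and Scarlett (2022) and Ma et al. (2026) study the number of batches for noisy functions in a reproducing kernel Hilbert space (RKHS). Takeno and Iwazaki (2026) give upper bounds for parallel GP bandits, including the noiseless case. We know of no earlier matching bounds in $m$ and $R$ for a noiseless Matérn prior.

Superlinear convergence by interpolation, and limits on its order, are classical (Brent, 1973; Brent et al., 1973). The upper bound in Theorem 1 follows that tradition. We also borrow smooth atomic decompositions (Frazier and Jawerth, 1985), nested-bump lower bounds (as in Kleinberg et al., 2008), and Vitushkin's covering bound (see Yomdin and Comte, 2004). The idea that competing degenerate critical points determine a moment exponent appears in Berry's (1977) work on random waves.

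## 3 Preliminaries

**Bayesian Optimisation in Rounds.** An *$(m,R)$-algorithm* evaluates at most $m$ points of $\mathcal X$ in each of $R$ rounds. Each batch is a measurable function of the earlier observations and an independent random seed. Let $\bar r(m,R)$ be the infimum of $\mathbb E r$ over these algorithms.

We regard $f$ as a field on $\mathbb R^D$. The Matérn kernel $k_\nu$ has spectral density comparable to $(1+|\omega|^2)^{-\nu-D/2}$. Its RKHS is $H^{\nu+D/2}$ with an equivalent norm, and its samples have continuous derivatives of all orders below $\nu$.

We write $|\cdot|$ for the maximum norm and $\mathcal X_\epsilon=\{x\in\mathcal X:f(x)\ge f^*-\epsilon\}$. Positive constants $c,C$ may change between occurrences. Unless stated otherwise, they depend only on $D$ and the kernel.

**Hierarchical Partition.** A *cell of depth $h$* is a closed dyadic cube in $\mathcal X$ of side $2^{-h}$. Put $d=\lfloor\nu\rfloor$. A cube $Q$ has centre $z_Q$ and a regular grid of $(d+1)^D$ *nodes*. Let $\Pi_Qf$ be the polynomial of degree at most $d$ in each variable that interpolates $f$ at the nodes. One round can evaluate the nodes of $m'=\lfloor m/(d+1)^D\rfloor$ cells.

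**Blocks.** Fix a smooth $\chi:\mathbb R^D\to[0,1]$ that equals $1$ for $|t|\le1$ and $0$ for $|t|\ge2$. The *block* with depth $h\ge0$ and centre $z$ consists of the functions
$$\psi_{h,z,\alpha}(x)=2^{-h\nu}\chi(t)\,t^\alpha,\qquad t=2^h(x-z),\quad\alpha\in\{0,\dots,d\}^D.$$
They are polynomials on the *plateau* $|x-z|\le2^{-h}$.

## 4 Proposed Algorithms

### 4.1 Motivation

Define
$$\gamma_j=\sum_{\alpha\in\mathbb N_0^j,\ 1\le\deg\alpha<\nu}(\nu-\deg\alpha),\qquad \kappa=\min_{1\le j\le D}\frac{\gamma_j+\nu-j}{j}.$$
A heuristic explains these quantities. Suppose that, along a $j$-dimensional ridge, $f$ falls by only $s^\nu$ at distance $s$ from its maximiser, for all $s\ge\rho$. The fall is then no larger than the interpolation error at spacing $s$. A round improves the resolution by only $m^{1/j}$, so $R$ rounds reach $\rho=m^{-R/j}$ and leave regret $\rho^\nu$.

Such a ridge needs small Taylor coefficients. This has probability about $\rho^{\gamma_j}$ at each of $\rho^{-j}$ positions. The worst $j$ therefore contributes $m^{-\kappa R}$ to the expected regret.

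### 4.2 The algorithms

**Algorithm 1 (expected regret).** *Input:* $m$, $R$, a depth limit $n$ and a tolerance $B$. Start with $h=0$ and $\mathcal A=\{\mathcal X\}$. Repeat the following stage until the first $R-1$ rounds are used up.

1. Evaluate the nodes of the cells in $\mathcal A$, using $\lceil|\mathcal A|/m'\rceil$ rounds.
2. Let $\hat y=\max_{Q\in\mathcal A}\max_Q\Pi_Qf$, attained at $\hat x$. If $h=n$, leave the loop.
3. Put $U_Q=\{x\in Q:\Pi_Qf(x)\ge\hat y-2B2^{-h\nu}\}$ and $U=\bigcup_{Q\in\mathcal A}U_Q$.
4. Let $h'\le n$ be the largest depth at which at most $m'$ cells meet $U$.
5. Replace $h$ by $\max(h',h+1)$, and $\mathcal A$ by the cells of that depth that meet $U$.

In the last round, evaluate the latest $\hat x$. Step 4 lets the algorithm descend faster when $U$ is thin.

**Algorithm 2 (fixed confidence).** Put $\ell=\lfloor\log_2((m')^{1/D}/3)\rfloor$. Start with $h=\ell$ and all cells of that depth in $\mathcal A$. In each round:

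1. Evaluate the nodes of the cells in $\mathcal A$ and compute $\hat y$ as above.
2. Choose $Q\in\mathcal A$ and $x\in Q$ with $\Pi_Qf(x)\ge\hat y-2h2^{-h\nu}$ and $|\nabla\Pi_Qf(x)|\le h2^{-h(\nu-1)}$. Stop if there are none.
3. Put $j=\lfloor(\nu-1)h-2\log_2h\rfloor$. Take a depth-$j$ cell containing $x$ and all its neighbours. Let $\mathcal A$ consist of their descendants at the new depth $h=j+\ell$.

## 5 Convergence Analysis

Proofs not given in this section are in the Supplementary Material.

### 5.1 Assumptions

**Assumption 1.** $f\sim\mathrm{GP}(0,k_\nu)$ with $\nu>2$.

Let $\Omega$ be the event that $f$ has a maximiser in the interior of $\mathcal X$. Theorem 1 is conditional on $\Omega$. Theorems 2 and 3 are unconditional.

**Property 1.** *The maximiser $x^*$ is almost surely unique, and $\mathbb P(\Omega)>0$. Almost surely on $\Omega$ there is $L<\infty$ such that, for $x\in\mathcal X$:*

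1. $|x-x^*|^2/L\le f^*-f(x)\le L|x-x^*|^2$;
2. $|\nabla f(x)|\le L|x-x^*|$;
3. $|\nabla f(x)|\ge|x-x^*|/L$ *if* $x\in\mathcal X_{1/L}$.

### 5.2 Local structure of the prior

**Lemma 1.** *There is $c_0>0$ such that, for every finite set of blocks whose depth-$h$ centres are $2^{-h}$-separated, we can realise*
$$f=f_0+c_0\sum\xi_{h,z,\alpha}\psi_{h,z,\alpha}.$$
*Here the coefficients $\xi$ are independent standard normals, and $f_0$ is a centred Gaussian field independent of them.*

The *standard decomposition of depth $n$* has one block $(h,z_Q)$ for each cell $Q$ of depth $h\le n$. Let $f_h$ be $f$ with the terms of depth at least $h$ removed. Then
$$\|f-f_h\|_\infty\le C2^{-h\nu}\max|\xi|.\tag{1}$$

Two of our lower bounds give the algorithm extra information. We fix its seed and reveal $f_0$. After each round, we reveal the coefficients of every cell $Q$ whose centre is within $4\,\mathrm{side}(Q)$ of an evaluated point. These data determine all observations and hence the next batch. Conditionally on them, the unrevealed coefficients remain independent standard normals. Moreover:

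> **(F)** If $x\in Q$ is farther than $8\,\mathrm{side}(Q)$ from all earlier evaluations, then the coefficients of $Q$ are unrevealed.

**Lemma 2.** *For every cube $Q$ of side $s\le1$, the variable*
$$Z_Q=s^{-\nu}\sup_{|x-z_Q|\le5s}\big(|f-\Pi_Qf|+s|\nabla(f-\Pi_Qf)|\big)$$
*satisfies $\mathbb E\exp(cZ_Q^2)\le2$. If $\nu$ is an integer and $Tf$ is the Taylor polynomial of degree $\nu-1$ at $0$, the same bound holds for $2^{h\nu}(h+1)^{-1/2}\sup_{|x|\le2^{-h}}|f-Tf|$, for all $h\ge0$.*

### 5.3 Regret at fixed confidence

**Theorem 1.** *Let $S_R=\sum_{t=0}^{R-1}(\nu-1)^t$. For each $\eta\in(0,1)$ there is $C_\eta$ such that, for all $R\ge1$, each of the following bounds holds with probability at least $1-\eta$ given $\Omega$.*

*(a) For any $m$ and any $(m,R)$-algorithm, $r\ge(C_\eta m)^{-2S_R/D}$.*

*(b) For $m\ge C_\eta$, Algorithm 2 has $r\le\big(C_\eta(\log m)^{2D}/m\big)^{2S_R/D}$.*

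### 5.4 The expansion set and the expected regret

**Definition 1.** The *expansion set* $I_h$ consists of the depth-$h$ cells that meet $\mathcal X_{2^{-h\nu}}$.

**Lemma 3.** *There is $C_1$ such that, for $n\ge2$ and $B=C_1\sqrt n$, the following event $G_n$ has probability at least $1-C4^{-\nu n}$:*

- *$Z_Q\le B$ for all cells of depth at most $n$;*
- *$\max|\xi|\le B$ in the standard decomposition of depth $n$;*
- *$\sum_{h\le n}|I_h|\le Cn\log n$.*

We always run Algorithm 1 with this $B$. On $G_n$, induction over the stages gives $|\hat y-f^*|\le B2^{-h\nu}$ and
$$x^*\in U\subseteq\mathcal X_{4B2^{-h\nu}},\qquad f^*-f(\hat x)\le2B2^{-h\nu}.\tag{2}$$
By Cauchy–Schwarz, the complement of $G_n$ contributes at most $C2^{-\nu n}$ to $\mathbb Er$.

For $b\ge1$, put $J=\lceil\nu^{-1}\log_2b\rceil$. Passing to ancestors at depth $(h-J)_+$ shows that, for $\Delta\ge0$,
$$\#\{\text{cells of depth }h+\Delta\text{ meeting }\mathcal X_{b2^{-h\nu}}\}\le Cb^{D/\nu}2^{D\Delta}|I_{(h-J)_+}|.\tag{3}$$

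**Theorem 2.** *(a) For all $m,R\ge1$, we have $\bar r(m,R)\ge(2m)^{-CR}$.*

*(b) For each $\epsilon>0$ there are $c_\epsilon,m_\epsilon>0$ such that $\bar r(m,R)\le m^{-c_\epsilon R}$ whenever $m\ge\max(m_\epsilon,R^{D/(2\nu)+\epsilon})$.*

### 5.5 The exact exponent

The next lemma bounds the probability of a flat patch. Both halves of Theorem 3 use it.

**Lemma 4.** *Let $q\subset\mathbb R^j$ be a cube of side $\delta$, let $g_0$ be continuous on $q$, and let $M\ge2$. Let $P$ be a polynomial of total degree below $\nu$ with independent standard normal coefficients. The probability that $g_0+P$ has oscillation at most $M\delta^\nu$ on some subset of $q$ of volume at least $\delta^j/M$ is at most $M^C\delta^{\gamma_j}$.*

**Lemma 5 (Vitushkin's bound).** *The number of depth-$h$ cells meeting a set $U_Q$ from Algorithm 1 is at most*
$$C\Big(1+\sum_{j=1}^D\sum_\pi2^{jh}\operatorname{vol}_j(\pi U_Q)\Big),$$
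*where $\pi$ ranges over the projections onto $j$ coordinates.*

**Definition 2.** Given $M$, depth $h$ is *$j$-flat* if some depth-$h$ cell $Q$ and some projection $\pi$ onto $j$ coordinates satisfy
$$\operatorname{vol}_j\pi(Q\cap\mathcal X_{M2^{-h\nu}})\ge2^{-jh}/M.$$
Let $\phi_h$ be the largest value of $\gamma_j-j$ over such $j\ge1$, or $0$ if there is none. Since $\nu>2$, we have $\phi_h\ge0$.

**Lemma 6.** *Let $M\ge n\ge2$, and let $H\le n$ be an integer with $2^{H\nu}\ge M$. Then*
$$\mathbb E\big[\mathbf 1_{G_n}2^{\sum_{h\le n}\phi_h}\big]\le2^{CH}M^{Cn/H}.$$

For the lower bound we construct ridges. Write $x=(u,v)\in\mathbb R\times\mathbb R^{D-1}$, omitting $v$ if $D=1$.

**Lemma 7.** *Let $\nu\ge4$ be even, $n\ge2$, $\rho=2^{-n}$ and $z=(u_z,v_z)$. The following event $E_z$ has probability at least $e^{-C\sqrt n}\rho^{\gamma_1+D-1}$. For some number $y$:*

1. *$f(x)\le y+Cn\rho^\nu-|x-z|^\nu$ whenever $|x-z|\le1$;*
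2. *for each $u$ with $|u-u_z|\le1/2$, some $v$ with $|v-v_z|\le\rho+|u-u_z|$ satisfies $f(u,v)\ge y-Cn(\rho+|u-u_z|)^\nu$.*

**Theorem 3.** *Let $m,R\to\infty$ with $\log R=o(\log m)$.*

*(a) For every $\nu>2$, Algorithm 1 with $n=\lceil\kappa R\log_2m/\nu\rceil$ has $\mathbb Er\le m^{-(\kappa-o(1))R}$.*

*(b) If $\nu\ge4$ is even, then for every $D$,*
$$\bar r(m,R)=m^{-(\kappa+o(1))R},\qquad\kappa=\frac{(\nu-1)(\nu+2)}2.$$

We now return to the rate that motivated the problem.

**Corollary 1.** *Let $\nu>\max(2,D/2)$ and $\eta\in(0,1/2)$, and allow at most $N$ evaluations in total. The least number of rounds that gives $\mathbb P(r\le N^{-\sqrt N}\mid\Omega)\ge1-\eta$ is $\frac12\log_{\nu-1}N+O(1)$. The least number that gives $\mathbb Er\le N^{-\sqrt N}$ is $\Theta(\sqrt N)$.*

*Proof.* For necessity, apply Theorems 1(a) and 2(a) with $m=N$, noting that $S_R\asymp(\nu-1)^R$. For sufficiency, take $m=\lfloor N/R\rfloor$. Use the least $R$ with $S_R\ge D\sqrt N$ in Theorem 1(b). Use $R=\lceil A\sqrt N\rceil$ in Theorem 2(b), with $\epsilon<1-D/(2\nu)$ and a large constant $A$. ∎

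**Remark 1.** The bound in Theorem 3(a) has a dimension-free slope for every $\nu>2$. The terms of degree one and two in $\gamma_j$ already give $\kappa>2(\nu-2)$. For $\nu=6$, which Tran-The et al. use in their three-dimensional experiments, the exact slope is $20$.

**Remark 2.** BOO updates its model after every evaluation, so it uses $N$ rounds. Our lower bounds therefore do not contradict its stated guarantee. They say how much adaptivity its rate requires.

## 6 Conclusion

At fixed confidence, each further round multiplies the regret exponent by about $\nu-1$. In expectation, the exponent grows by only a constant per round, and for even $\nu\ge4$ we have identified that constant in every dimension.

We have not determined the constant for other $\nu$, or when $R$ is a power of $m$. For other $\nu$ we expect it to involve a persistence exponent, because keeping the Taylor remainder negative should no longer have negligible cost. Our results count evaluations and rounds, and make no claim about computation time.

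# Supplementary Material

## 1 Proofs of Lemma 1, Lemma 2 and Property 1

**Lemma 1.** Put $\sigma=\nu+D/2$. Let $w_h$ be a combination of the depth-$h$ functions whose coefficient vector has Euclidean norm $a_h$. Their supports have bounded overlap, so $\|w_h\|_{H^p}\le C2^{h(p-\sigma)}a_h$ for integers $0\le p\le\sigma+2$. By interpolation this also holds for $p=\sigma\pm1$. Hence, for $h\le h'$,
$$|\langle w_h,w_{h'}\rangle_{H^\sigma}|\le\|w_h\|_{H^{\sigma+1}}\|w_{h'}\|_{H^{\sigma-1}}\le C2^{h-h'}a_ha_{h'}.$$
Summing shows that $a\mapsto\sum_ia_i\psi_i$ maps $\ell^2$ into the RKHS with norm at most a constant $1/c_0$. Its adjoint has the same norm. Applying the adjoint to $\sum_lt_lk_\nu(\cdot,x_l)$ shows that $k_\nu-c_0^2\sum_i\psi_i\otimes\psi_i$ is positive semidefinite. Take this as the covariance of $f_0$. ∎

**Lemma 2.** Rescale by $x=z_Q+st$. The operator $\mathrm{Id}-\Pi$ is bounded on $C^2(\{|t|\le5\})$ and annihilates polynomials of degree $d$. It therefore maps $e^{i\zeta\cdot t}$ to a function of $C^2$ norm at most $C\min(|\zeta|^{d+1},|\zeta|^2)$. By the spectral representation, each $t$-derivative of order at most two of $s^{-\nu}(f-\Pi_Qf)$ has variance at most
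$$C\int\min(|\zeta|^{2d+2},|\zeta|^4)\,|\zeta|^{-2\nu-D}\,d\zeta.$$
This is finite because $2<\nu<d+1$. The rescaled field and its gradient thus have bounded variances and Lipschitz canonical metrics. Dudley's bound and the Borell–TIS inequality give the first claim.

The Taylor remainder of $e^{i\zeta\cdot t}$ has $C^1$ norm at most $C\min(|\zeta|^\nu,|\zeta|^{\nu-1})$. With $s=2^{-h}$, the corresponding variances are at most
$$Cs^{-2\nu}\int\min(|s\omega|^{2\nu},|s\omega|^{2\nu-2})(1+|\omega|^2)^{-\nu-D/2}\,d\omega\le C(h+1).$$
The same two inequalities give the second claim. ∎

**Property 1.** Lemma 1 with the block $(0,0)$ gives $f=g+c_0\xi\cdot x$ on $\mathcal X$, where $\xi$ is a standard normal vector independent of $g\in C^2$. The maximum is a convex function of $\xi$, and each maximiser $x$ supplies a subgradient $c_0x$. Almost-everywhere differentiability gives uniqueness.

By Sard's theorem, $-c_0\xi$ is almost surely a regular value of $\nabla g$. An interior maximum therefore has a negative definite Hessian. Taylor's theorem and compactness give the three inequalities. Finally, a block supported in the interior with a sufficiently large constant coefficient forces $\Omega$, so $\mathbb P(\Omega)>0$. ∎

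## 2 Proof of Theorem 1

Fix a constant $L$ for which Property 1 holds with probability at least $1-\eta/2$ given $\Omega$. We work on that event.

**(a)** For a constant $A\ge1$, put $\epsilon_0=1$ and $\epsilon_t=\epsilon_{t-1}^{\nu-1}/(A2^tm^{1/D})$. Use a standard decomposition with $2^{-n}\le\epsilon_R/32$.

Suppose $t\ge1$ is the first round after which some evaluation lies within $\epsilon_t$ of $x^*$. Then a point $x$ of round $t$ has $|\nabla f(x)|\le L\epsilon_t$ and is farther than $\epsilon_{t-1}/2$ from all earlier evaluations.

By (F), any point with this separation lies in an unrevealed cell of side comparable to $\epsilon_{t-1}$. That cell's linear coefficients add to $\nabla f(x)$ an independent isotropic Gaussian vector with standard deviation at least $c\epsilon_{t-1}^{\nu-1}$. So the probability that such a $t$ exists is at most
$$\sum_{t\ge1}Cm\big(L\epsilon_t/\epsilon_{t-1}^{\nu-1}\big)^D\le C(L/A)^D.$$
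For large $A$ this is below $\eta\,\mathbb P(\Omega)/2$. If no such $t$ exists, then $r\ge\epsilon_R^2/L$, and
$$\log(1/\epsilon_R)=\sum_{t=1}^R(\nu-1)^{R-t}\log(A2^tm^{1/D})\le S_R\log(CAm^{1/D}).$$

**(b)** By Lemma 2, with probability tending to one as $m\to\infty$, every cell of every depth $h\ge\ell$ has $Z_Q\le h$. Suppose $x^*$ lies in an active cell, as it does initially. Then $x^*$ passes both tests in step 2.

Any point $x$ that passes has $f^*-f(x)\le4h2^{-h\nu}$ and $|\nabla f(x)|\le2h2^{-h(\nu-1)}$. For large $m$, Property 1 gives
$$|x-x^*|\le2Lh2^{-h(\nu-1)}\le h^22^{-h(\nu-1)}\le2^{-j}.$$
Thus $x^*$ stays in an active cell. There are at most $3^D2^{D\ell}\le m'$ active cells.

The depths satisfy $h_1=\ell$, $\ell\le h_t\le\ell S_t$ and $h_{t+1}\ge(\nu-1)h_t+\ell-2\log_2h_t-1$. Therefore
$$h_R\ge\ell S_R-\sum_{t=1}^{R-1}(\nu-1)^{R-1-t}(2\log_2\ell+Ct)\ge S_R(\ell-2\log_2\ell-C).$$
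Some evaluated node is within $2^{-h_R}$ of $x^*$, so $r\le L4^{-h_R}$. ∎

## 3 Proof of Lemma 3

Gaussian tails and a union bound give the first two conditions, and also $|f^*|\le B$, outside probability $C4^{-\nu n}$.

Write $\xi_Q$ for the constant coefficient of the cell $Q$. The partition tree has at most $2^{2^Dt}$ rooted subtrees with $t$ vertices. By a $\chi^2$ tail bound, there is a constant $a$ such that, outside probability $4^{-\nu n}$, every rooted subtree $\mathcal T$ has $\sum_{Q\in\mathcal T}\xi_Q^2\le a^2(|\mathcal T|+n)/2$.

The set $\mathcal T=\bigcup_{h\le n}I_h$ is a rooted subtree, so at most $(|\mathcal T|+n)/2$ of its cells have $\xi_Q>a$. It remains to show that at most $Cn\log n$ of them have $\xi_Q\le a$.

Classify cells by their position modulo $3$ in each coordinate and their depth modulo $K$. Choose $K=O(\log n)$ so that, when $\max|\xi|\le B$, the deeper constant terms of a class contribute at most $2^{-h\nu}$ on a depth-$h$ cell of that class. The other blocks of the same class and depth vanish on that cell.

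Fix a class and $y\in2^{-n\nu}\mathbb Z$. Condition on everything except the variables $\xi_Q$ of the class, and expose these in order of depth. Let $\mu_Q$ be the maximum over $Q$ of the part of $f$ known just before $\xi_Q$ is exposed. Put
$$t_Q=\big(2^{h\nu}(y-\mu_Q)-3\big)/c_0.$$
Call $Q$ a *trial* if $t_Q\le a$ and $\xi_Q\ge t_Q$. Call a trial *successful* if $\xi_Q>t_Q+4/c_0$. Given the past, each trial succeeds with probability at least $p=\mathbb P(\xi>a+4/c_0)>0$. The probability of at least $t$ trials and no success is therefore at most $(1-p)^t$.

Take $t=Cn$ and a union bound over the classes and over $|y|\le B+1$. Outside probability $4^{-\nu n}$, every class and $y$ with no success have at most $Cn$ trials.

Now choose $y$ with $y-2^{-n\nu}\le f^*\le y$. For every cell,
$$\big|\max_Qf-\mu_Q-c_02^{-h\nu}\xi_Q\big|\le2^{-h\nu}.$$
A success would give $\max_Qf>y$, so there is none. Every $Q\in\mathcal T$ has $\xi_Q\ge t_Q$, and so is a trial if $\xi_Q\le a$. Summing over the $O(\log n)$ classes completes the proof. ∎

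## 4 Proof of Theorem 2

**(a)** We hide a peak at the end of a random path, at constant entropy cost per level. Put $n=\lceil4R(\log_2m+3)\rceil$.

**Step 1: the construction.** Let $\omega_1,\dots,\omega_n$ be independent fair signs and $\rho_i=16^{-i}/8$. Let $z_0$ be the centre of $\mathcal X$, and put $z_i=z_{i-1}+\omega_i\rho_{i-1}e_1/2$. Define
$$\chi_i(x)=\chi((x-z_i)/\rho_i),\qquad W_i=\{|x-z_i|<2\rho_i\},\qquad Q_i=z_i+\rho_i[2,3]^D.$$
The sets $W_i$ and $Q_i$ are disjoint subsets of $\mathcal X$. For $i\ge1$, both lie in the plateau of $\chi_{i-1}$, and the two choices of $W_i$ are disjoint.

Starting from $F_{-1}=f$, set
$$y_i=\max_{\mathcal X\setminus W_i}F_{i-1},\qquad p_i=y_i-\Pi_{Q_i}F_{i-1},\qquad F_i=F_{i-1}+\chi_ip_i.$$
Let $F=F_n+A\rho_n^\nu\chi_n$, where the constant $A$ satisfies $\mathbb P(Z_{Q_n}>A-1)\le1/4$.

Write $g_i=f-\Pi_{Q_i}f$. Interpolation reproduces the polynomials already added, so induction gives
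$$F_i=(1-\chi_i)F_{i-1}+\chi_i(y_i+g_i).$$
For $i\ge1$ it follows that
$$p_i=y_i-y_{i-1}+g_i-g_{i-1}\ \text{ on }W_i,\qquad 0\le y_{i+1}-y_i\le\sup_{W_i}(|g_{i-1}|+|g_i|).$$
Lemma 2 now gives $\mathbb E\sup_{W_i}|p_i|^2\le C\rho_i^{2\nu}$ for $i\ge2$. For $i\le1$, the same bound follows from $\sup_{W_i}|p_i|\le C\sup_{\mathcal X}|f|$.

**Step 2: the entropy cost.** Fix the signs, and apply Lemma 1 to the blocks with centres $z_i$ and scales $\rho_i$. Passing from $f$ to $F$ shifts the $i$th coefficient vector by some $\theta_i$ with $\mathbb E\|\theta_i\|_2^2\le C$.

This shift depends only on $f$ outside $W_i$. It is therefore a function of $f_0$ and the coefficient vectors with index below $i$. The chain rule for relative entropy gives
$$\mathrm{KL}(\operatorname{law}F\,\|\operatorname{law}f)\le\tfrac12\sum_i\mathbb E\|\theta_i\|_2^2\le Cn.$$
By convexity, the bound also holds with random signs.

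**Step 3: the search.** Run the algorithm on $F$. Let $\tau_t$ be the least $i\ge1$ such that the first $t$ rounds miss $W_i$, or $n+1$ if there is none. Thus $\tau_0=1$.

Fix $f$ and the seed. Since $F=F_{i-1}$ outside $W_i$, the signs $\omega_1,\dots,\omega_i$ determine whether $\tau_t=i$. On that event they also determine the next batch. A given point lies in $W_{i+j}$ for at most one choice of the next $j$ signs. Hence
$$\mathbb E(\tau_{t+1}-\tau_t)\le\sum_{j\ge0}\min(1,m2^{-j})\le\log_2m+3.$$
By Markov's inequality, the algorithm misses $W_n$ with probability at least $3/4$. All observed values are then at most $y_n$, while $F(z_n)\ge y_n+(A-Z_{Q_n})\rho_n^\nu$.

So $r\ge\rho_n^\nu$ has probability at least $1/2$ under $F$. If its probability under $f$ is $p$, data processing gives $\frac12\log(1/p)\le Cn+\log2$. Therefore $\mathbb Er\ge\rho_n^\nu e^{-Cn}\ge(2m)^{-CR}$.

**(b)** Here constants may depend on $\epsilon$. For $R\le5$, a regular grid gives $\mathbb Er\le Cm^{-1/D}$, which suffices. Otherwise run Algorithm 1 with $n=\lfloor c_1R\log m\rfloor$, where $c_1\le1$ is chosen below. For large $m$, the hypothesis gives $\mu:=m/n^{D/(2\nu)}\ge m^c$ and $\log n\le C\log m$, with constants independent of $c_1$.

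Work on $G_n$. Take $b=4B$ in (3), and put $a_h=|I_{(h-J)_+}|$, so that $\sum_{h\le n}a_h\le Cn\log n$. After a stage at depth $h$, at most $C2^{D\Delta}a_hm/\mu$ cells of depth $h+\Delta$ meet $U$. There are two cases.

- If $a_h\le\sqrt\mu$, the next stage takes one round. It either gains at least $c\log m$ in depth or reaches depth $n$.
- If $a_h>\sqrt\mu$, the next stage takes at most $1+Ca_h/\mu\le Ca_h/\sqrt\mu$ rounds.

The stage at depth $n$ is thus complete within
$$2+Cn/\log m+Cn\log n/\sqrt\mu\le2+R/2\le R-1$$
rounds, if $c_1$ is small and $m$ is large. By (2), $\mathbb Er\le C\sqrt n\,2^{-\nu n}\le m^{-c_\epsilon R}$. ∎

## 5 Proofs of Lemmas 4, 5 and 6

**Lemma 4.** Write $q=u_0+\delta[0,1]^j$ and $P(u_0+\delta t)=\sum_\alpha\beta_\alpha\delta^{\deg\alpha}t^\alpha$. Translation acts on the nonconstant coefficients with determinant one, so $(\beta_\alpha)_{\alpha\ne0}$ has density at most one.

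Let $p$ be the number of monomials. Draw independent uniform points $t_1,\dots,t_p\in[0,1]^j$ and put $V=\det(t_i^\alpha)$. This is a fixed nonzero polynomial, so $\mathbb P(|V|\le s)\le Cs^c$ (Carbery and Wright, 2001).

If the event in the lemma occurs, then with conditional probability at least $M^{-p}/2$ all the points $u_0+\delta t_i$ lie in the subset and $|V|\ge M^{-C}$.

Conversely, fix points with $|V|\ge M^{-C}$. Subtract the value of $g_0+P$ at the first point from its values at the others. These $p-1$ differences are an affine function of $(\beta_\alpha)_{\alpha\ne0}$ with Jacobian $|V|\prod_{\alpha\ne0}\delta^{\deg\alpha}$. They all have modulus at most $M\delta^\nu$ with probability at most $M^C\delta^{\gamma_j}$. Fubini's theorem gives the claim. ∎

**Lemma 5.** Take a uniformly shifted grid of mesh $2^{-h}$. For each grid cube that meets $U_Q$, choose a face of least dimension that meets $U_Q$, allowing the cube itself. The relative boundary of this face misses $U_Q$. So its relative interior contains a whole component of the intersection of $U_Q$ with its affine hull.

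Each such intersection is defined by boundedly many polynomial inequalities of bounded degree. By the Milnor–Thom bound it has at most $C$ components. Each face belongs to at most $2^D$ cubes. The number of cubes is therefore at most $C$ times the number of grid flats that meet $U_Q$, counting $\mathbb R^D$ as one flat.

The expected number of grid flats $\{\pi x=\text{const}\}$ that meet $U_Q$ is $2^{jh}\operatorname{vol}_j(\pi U_Q)$. Choose a shift for which the total is at most its mean. Returning to the dyadic grid costs a factor $3^D$. ∎

**Lemma 6.** Let $\mathcal F_h$ be generated by $f_0$ and the coefficients of depth below $h$. Let $\mathcal N_h$ consist of the depth-$h$ cells on which $f_h$ comes within $C'B2^{-h\nu}$ of $\max_{\mathcal X}f_h$. This set is $\mathcal F_h$-measurable. By (1) and (3), we can choose $C',C''$ so that $I_h\subseteq\mathcal N_h$ and $|\mathcal N_h|\le n^{C''}$ on $G_n$.

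For $h+H\le n$, let $A_{h+H,j}$ be the event that $|\mathcal N_h|\le n^{C''}$ and the following holds. For some $Q\in\mathcal N_h$, some projection $\pi$ onto $j$ coordinates, and some dyadic cube $q\subseteq\pi Q$ of depth $h+H$, the function
$$g(u)=\max\{f_{h+H}(x):x\in Q,\ \pi x=u\}$$
has oscillation at most $CM2^{-(h+H)\nu}$ on a subset of $q$ of relative volume at least $1/M$. This event belongs to $\mathcal F_{h+H}$.

On $G_n$, it occurs whenever depth $h+H$ is $j$-flat. Indeed, the depth-$h$ ancestor of the witnessing cell lies in $I_h$, because $M\le2^{H\nu}$. By (1), $g$ is then within $CM2^{-(h+H)\nu}$ of $f^*$ on the projected set.

Given $\mathcal F_h$, fix $Q,\pi,q$. Condition further on all coefficients except those of $Q$ that multiply monomials of degree below $\nu$ in the projected coordinates. These terms pass through the maximum defining $g$. After rescaling, Lemma 4 applies with $\delta=2^{-H}$. There are $2^{Hj}$ choices of $q$, so
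$$\mathbb P(A_{h+H,j}\mid\mathcal F_h)\le M^C2^{-H(\gamma_j-j)}.$$

For $H\le h\le n$, put $X_h=1+\sum_j2^{H(\gamma_j-j)}\mathbf 1_{A_{h,j}}$. Then $\mathbb E[X_h\mid\mathcal F_{h-H}]\le M^C$, and $2^{\phi_h}\le X_h^{1/H}$ on $G_n$. Hölder's inequality over the residue classes modulo $H$, followed by successive conditioning within each class, gives
$$\mathbb E\prod_{h=H}^nX_h^{1/H}\le\prod_{a=0}^{H-1}\Big(\mathbb E\prod_{h\equiv a}X_h\Big)^{1/H}\le M^{Cn/H}.$$
The depths below $H$ contribute a factor of at most $2^{CH}$. ∎

## 6 Proof of Lemma 7

By stationarity, take $z=0$.

**Step 1: polynomials with a ridge.** Write a polynomial of total degree below $\nu$ as $p=p_1+p_2$, where $p_1$ collects the monomials $u,\dots,u^{\nu-1}$. Require the coefficients of $p_2$ to be within a small constant $c$ of those of $-\|v\|_2^2$. Require also that its $D-1$ linear coefficients have modulus at most $c\rho$.

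For $|u|\le1$, the function $p_2(u,\cdot)$ is strongly concave on $|v|\le1$ and has an interior maximiser $V(u)$. For small $c$, the implicit function theorem gives $|V(0)|\le\rho$, $|V'|\le1$ and a uniform $C^\nu$ bound on $p_2(u,V(u))$.

Put $g(u)=p(u,V(u))$. Given $p_2$, choose $p_1$ so that the $i$th Taylor coefficient of $g$ at $0$ has modulus at most $\rho^{\nu-i}$, for $1\le i<\nu$. By Fubini's theorem, these polynomials form a set $\mathcal P$ of volume at least $c\rho^{\gamma_1+D-1}$, inside a fixed bounded set. Each of them satisfies
$$|g(u)-g(0)|\le C_2(\rho^\nu+|u|^\nu),\qquad |u|\le1.\tag{4}$$

**Step 2: a negative remainder.** Apply Lemma 1 to the blocks $(h,0)$ with $0\le h\le n$. On $|x|\le1$, write $f=\bar f+c_0P$, where $P$ collects the depth-$0$ terms of total degree below $\nu$. Then $P$ is independent of $\bar f$, and $f-Tf=\bar f-T\bar f$.

Let $\mathcal S$ be the set of functions $F$ such that the coefficients of $TF$ have modulus at most $A$ and
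$$\sup_{|x|\le2^{-h}}|F-TF|\le A(h+1)^{3/4}2^{-h\nu}\quad\text{for all }h\ge0.$$
By Lemma 2, $\mathbb P(\bar f\in\mathcal S)\ge1/2$ for a large constant $A$. Put $A'=2^\nu A+C_2+1$ and
$$w(x)=A'\|x\|_2^\nu\sum_{h=0}^n(h+1)^{-1/4}\chi(2^hx).$$
Because $\nu$ is even, $\|x\|_2^\nu$ is a homogeneous polynomial. Hence $Tw=0$, and adding $w$ to $\bar f$ shifts its coefficients of degree $\nu$ by a vector $\theta$ with $\|\theta\|_2^2\le C\sqrt n$. Since $\mathcal S$ is symmetric,
$$\mathbb P(\bar f+w\in\mathcal S)=e^{-\|\theta\|_2^2/2}\,\mathbb E\big[\mathbf 1_{\{\bar f\in\mathcal S\}}\cosh(\theta\cdot\xi)\big]\ge e^{-C\sqrt n}.$$

If $2^{-h-1}<|x|\le2^{-h}$ with $h\le n$, then $w(x)\ge A'(h+1)^{3/4}|x|^\nu$. Everywhere, $0\le w(x)\le Cn|x|^\nu$. On the event $\bar f+w\in\mathcal S$ we therefore have, for $|x|\le1$,
$$-Cn(\rho+|x|)^\nu\le(f-Tf)(x)\le Cn\rho^\nu-(C_2+1)|x|^\nu.\tag{5}$$

**Step 3: combining the two.** Given such an $\bar f$, the polynomial $Tf=T\bar f+c_0P$ has density at least $c$ on $\mathcal P$. So (5) and $Tf\in\mathcal P$ hold together with the required probability. Take $y=g(0)$. Since $p(u,v)\le g(u)$, inequalities (4) and (5) give the first assertion. Taking $v=V(u)$ gives the second. ∎

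## 7 Proof of Theorem 3

### 7.1 The upper bound

Put $\lambda=\log_2m$ and $M=m^{1+\kappa+2D\kappa/\nu}$. Note that $n=m^{o(1)}$. Work on $G_n$, with $m$ large.

By (2) and (3), after a stage at depth $h$, at most $n^C\le m'$ cells of depth $h$ or $h+1$ meet $U$. Every stage therefore takes one round. Let $0=h_1<h_2<\cdots$ be the successive depths. If depth $n$ is reached by round $R-1$, then $r\le2Bm^{-\kappa R}$.

Otherwise, fix $t\le R-2$ and put $\Delta=h_{t+1}-h_t$. By the maximality in step 4, more than $m'$ cells of depth $h_{t+1}+1$ meet the set $U$ of round $t$. At most $n^C$ of its pieces $U_Q$ are nonempty. Lemma 5 gives a cell $Q$ and a projection $\pi$ onto $j\ge1$ coordinates with
$$2^{jh_{t+1}}\operatorname{vol}_j(\pi U_Q)\ge m/n^C=:2^{\lambda'}\ge1.$$
Here $\lambda'=(1-o(1))\lambda$. The volume is at most $2^{-jh_t}$, so $j\Delta\ge\lambda'$. We claim that
$$\nu\Delta+\sum_{h_t\le h<h_{t+1}}\phi_h\ge\kappa\lambda'.\tag{6}$$

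This is clear if $\nu\Delta\ge\kappa\lambda$. If not, then $2^\Delta\le m^{\kappa/\nu}$. For each $h$ in the sum, some depth-$h$ subcell $Q'$ of $Q$ satisfies
$$\operatorname{vol}_j\pi(U_Q\cap Q')\ge2^{-D\Delta}2^{-jh_{t+1}}\ge2^{-jh}/M.$$
Also $4B2^{\nu\Delta}\le M$, so $U_Q\subseteq\mathcal X_{M2^{-h\nu}}$. All these depths are thus $j$-flat. The left side of (6) is then at least $(\nu+\gamma_j-j)\Delta\ge\kappa j\Delta$, which proves the claim.

Summing (6) over $t$ and using (2), we obtain in both cases
$$r\le2B\,2^{-\kappa\lambda'(R-2)}\,2^{\sum_{h\le n}\phi_h}\qquad\text{on }G_n.$$
For large $R$, Lemma 6 applies with $H=\lceil\lambda\sqrt R\rceil$. It bounds the expectation of the last factor on $G_n$ by $m^{C\sqrt R}$. The complement of $G_n$ contributes at most $Cm^{-\kappa R}$. This proves (a).

### 7.2 The lower bound

For integer $\nu$,
$$\gamma_j+\nu=\sum_{i=0}^{\nu-1}\binom{i+j}{j}=\binom{\nu+j}{j+1}.$$
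The ratio of consecutive values of $(\gamma_j+\nu)/j$ is $\frac{j(\nu+j+1)}{(j+1)(j+2)}$, which is at least one when $\nu\ge4$. The minimum defining $\kappa$ is therefore attained at $j=1$. Writing $\gamma=\gamma_1$, we have $\kappa=\gamma+\nu-1=(\nu-1)(\nu+2)/2$.

Fix $\epsilon>0$ and any $(m,R)$-algorithm. We may assume that its first batch is nonempty. Put $n=\lceil(1+\epsilon)R\log_2m\rceil$ and $\rho=2^{-n}$. We show that a ridge is much more likely to exist than to be found.

**Step 1: the probability of a ridge.** Let $E$ be the union of the events $E_z$ over $z\in\rho\mathbb Z^D\cap[1/4,3/4]^D$. On $E_z$ we have $f^*\ge y-Cn\rho^\nu$. For large $n$, every point of $\mathcal X_{\rho^\nu}$, including $x^*$, is then within $n\rho$ of $z$. So at most $(2n+1)^D$ of the events occur together, and Lemma 7 gives
$$\mathbb P(E)\ge e^{-C\sqrt n}\rho^{\gamma-1}.\tag{7}$$

**Step 2: the probability of progress in one round.** Use the standard decomposition of depth $n$, with the extra information of Section 5.2. Say that $x=(u_x,v_x)$ *passes at depth $h$* if, with $s=2^{-h}$, the function
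$$u\mapsto\max_{|v-v_x|\le4s}f_h(u,v)$$
has oscillation at most $n^2s^\nu$ on $|u-u_x|\le s$. Evaluating $x$ reveals every coefficient on which this test depends.

For $a+10\le b\le n$, let $A_t(a,b)$ be the event that some point of round $t$ passes at depth $b$ and is farther than $2^{-a-2}$ from all earlier evaluations. This event is determined by the information revealed up to the end of round $t$.

By (F), a point with this separation lies in an unrevealed cell of depth $a+5$. The plateau of that cell contains the whole test box, and its terms are part of $f_b$. Apply Lemma 4 with $j=1$ to its coefficients of $1,u,\dots,u^{\nu-1}$, conditioning on all the others. A union bound over the batch gives
$$\mathbb P\big(A_t(a,b)\mid\text{information before round }t\big)\le mn^C2^{-\gamma(b-a)}.\tag{8}$$
For $a\le b<a+10$, let $A_t(a,b)$ be the sure event. Then (8) still holds after increasing $C$.

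**Step 3: the probability of finding the ridge.** Suppose that $E_z$ occurs, $r\le\rho^\nu$ and $\max|\xi|\le n$. The last condition fails with probability at most $C2^{Dn}e^{-n^2/2}=o(\rho^\gamma)$.

If $3\le h\le n$ and $|x-z|\le s=2^{-h}$, then $x$ passes at depth $h$. Indeed, for each $u$ in the test interval, the point supplied by Lemma 7 has $|v-v_x|\le\rho+3s\le4s$. Both parts of that lemma and (1) then put the tested function within $Cns^\nu$ of $y$, which suffices for large $n$.

Put $h_0=0$. Let $h_t$ be the largest $h\le n$ such that some evaluation in the first $t$ rounds is within $2^{-h}$ of $z$. This sequence is nondecreasing, and Step 1 gives $2^{-h_R}\le2n\rho$.

If $h_t\ge h_{t-1}+10$, all earlier evaluations are farther than $2^{-h_{t-1}-1}$ from $z$. The closest point of round $t$ then witnesses $A_t(h_{t-1},h_t)$. Hence these events hold for every $t$.

For each fixed sequence $(h_t)$, multiply the conditional bounds (8). There are at most $(n+1)^R$ sequences, so
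$$\mathbb P(E,\ r\le\rho^\nu)\le(mn^C)^R(2n\rho)^\gamma+o(\rho^\gamma)=m^{(1+o(1))R}\rho^\gamma.\tag{9}$$

Since $\rho\le m^{-(1+\epsilon)R}$, the ratio of the bound in (9) to the bound in (7) tends to zero. For large $m$, uniformly over algorithms,
$$\mathbb Er\ge\rho^\nu\,\mathbb P(E,\ r>\rho^\nu)\ge\tfrac12e^{-C\sqrt n}\rho^\kappa=m^{-(1+\epsilon+o(1))\kappa R}.$$
Letting $\epsilon\downarrow0$ and combining this with (a) proves (b). ∎
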